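# How Nonlinear Must a Learner Be? Minimax Rates for Estimators Polynomial in the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard proofs that neural networks outperform kernel methods in nonparametric regression use one property of kernel methods: their predictions are linear in the training labels. These proofs do not cover a learner that is even slightly nonlinear. Examples are finite-width corrections to the neural tangent kernel and multi-layer linear attention, whose predictions are polynomials in the labels.

We determine the minimax risk of estimators of degree $D$ in the labels, for every $D$ and up to constant factors. For bounded two-layer ReLU networks on the $d$-sphere and $N$ samples, it is
$$N^{-3/(d+3)}D^{-d/(d+3)}+N^{-(d+3)/(2d+3)}.$$
Thus no degree $N^{o(1)}$ improves the exponent of kernel methods, and the optimal rate is first attained at degree $N^{d/(2d+3)}$. We obtain equally sharp answers for Besov, Barron and bounded-variation classes and for $\ell_p$ balls. To our knowledge, only the linear and unrestricted cases were known.

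## 1 Introduction

A basic task for the theory of deep learning is to explain why neural networks can need fewer samples than kernel methods. The most general explanation comes from nonparametric statistics. Kernel ridge regression, Gaussian process regression and square-loss training in the neural tangent limit (Jacot et al., 2018) all give predictions that are affine in the labels, once their hyperparameters are fixed. On many function classes, every such estimator converges polynomially more slowly than a suitable neural network.

Much work has gone into tractable models that reach past the kernel limit. One approach expands around infinite width. The leading corrections describe some feature learning, and they are polynomials of degree at most three in the labels (Yaida, 2020; Naveh et al., 2021; Roberts et al., 2022). The theory of in-context learning studies stacks of linear attention layers (von Oswald et al., 2023), whose predictions are also polynomials in the labels.

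Can such models attain the rates that separate networks from kernels? The existing lower bounds cannot decide this. They use convexity of the risk as a function of the target, which already fails for quadratic estimators. A cubic map can damp small coefficients relative to large ones, so a small degree might conceivably close the whole gap.

We settle the question by finding the entire trade-off between degree and risk.

## 2 Overview of results

Let $P$ be an input distribution and $\mathcal F\subset L^2(P)$ a class of targets. The learner receives $N$ examples:

- The inputs $x_1,\dots,x_N$ are drawn independently from $P$.
- The labels are $y_t=f(x_t)+\xi_t$, with $f\in\mathcal F$ and independent standard Gaussian noise $\xi_t$.

An estimator has *degree $D$* if it has the form $\hat f=\sum_{|\alpha|\le D}y^\alpha g_\alpha$. The coefficients $g_\alpha\in L^2(P)$ may depend measurably on the inputs and on independent randomness, with no limit on computation. This covers every estimator of finite risk whose prediction at each test point has degree at most $D$ in $y$. Writing $\|\cdot\|$ for the $L^2(P)$ norm, define
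$$\mathcal R_D(\mathcal F,N)=\inf_{\hat f\text{ of degree }D}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$

**Theorem 2.1 (Informal).** *For two-layer ReLU networks, and for the classical function classes on which linear estimators are suboptimal:*

1. *Degree $D$ improves the best linear risk by an explicit power of $D$ and no more, until the unrestricted minimax rate is reached.*
2. *Reaching that rate takes degree polynomial in $N$.*

For instance, functions of bounded variation on an interval have linear rate $N^{-1/2}$ and minimax rate $N^{-2/3}$. We show that their degree-$D$ rate is $(ND)^{-1/2}+N^{-2/3}$.

Consequently, no expansion truncated at a fixed degree in the labels can account for the better rates of neural networks on these classes. Linear attention needs depth $\Omega(\log N)$ to attain them, however wide it is and however it was pretrained. Section 4 gives the precise statements.

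## 3 Prior Work

Donoho et al. (1990) showed that the linear minimax risk over a solid orthosymmetric set equals that over its quadratically convex hull. Donoho and Johnstone (1994, 1998) found the linear and unrestricted rates for $\ell_p$ and Besov balls. We use their method of lower bounding the risk with sparse product priors.

Barron (1993) proved that fixed bases suffer a curse of dimensionality that two-layer networks avoid. Lower bounds against linear estimators underlie the separations of Suzuki (2019), Imaizumi and Fukumizu (2019), Hayakawa and Suzuki (2020), and Suzuki and Nitanda (2021). For two-layer ReLU networks on the ball, Parhi and Nowak (2023) obtained the minimax rate $N^{-(d+3)/(2d+3)}$ up to logarithms, and the linear lower bound $N^{-3/(d+3)}$. These are the two endpoints of our trade-off.

The closest work on polynomial estimators is that of Koehler and Risteski (2018). For a Bernoulli–Gaussian signal in $n$ dimensions with polylogarithmic signal-to-noise ratio, they show that degree $\Omega(\log n/\log\log n)$ is necessary. They also give a polynomial version of soft thresholding. We use three of their devices:

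- reducing a product prior to single coordinates;
- measuring the error on inactive coordinates by Hermite coefficients;
- making a polynomial threshold accurate on noise but only coarse on signal.

Their lower bound deteriorates at least exponentially with the degree, so it does not reach the polynomial degrees that matter here.

Schramm and Wein (2022) bound the Bayes risk of low-degree polynomials as evidence of computational hardness. The truncated exponential that appears below is familiar from low-degree testing (Kunisky et al., 2019). Our bounds have no such computational meaning, since ordinary thresholding is efficient. Cai and Low (2005) study quadratic estimators for a different task, the estimation of a quadratic functional.

For $2\le D<\infty$, we know of no earlier bounds on $\mathcal R_D$ for our classes beyond those implied by the two endpoints.

## 4 Main Results

Throughout, $0<p<2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on the class but never on $N$ or $D$.

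Our classes look like $\ell_p$ balls at every resolution. For $\gamma>0$, we say that $\mathcal F$ has *type $(\gamma,p)$* if it is uniformly bounded and the following hold for some constants $C$ and $\beta>1$.

- **(A1)** For every $n$ there are functions $\varphi_1,\dots,\varphi_n$ of norm at most $1$ such that $\|\sum_i\theta_i\varphi_i\|\ge\|\theta\|_2/C$ for all $\theta$, and $\sum_i\theta_i\varphi_i\in\mathcal F$ whenever $\|\theta\|_p\le n^{-\gamma}/C$.
- **(A2)** For $j\ge0$ there are measure spaces $(\Omega_j,\nu_j)$ of mass at most $C\beta^j$, and measurable families $(\psi_{j,\omega})_{\omega\in\Omega_j}$ of functions of norm at most $1$. For each $f\in\mathcal F$, the coefficients $\theta_j(\omega)=\langle f,\psi_{j,\omega}\rangle$ satisfy
$$\max\{\|\theta_j\|_{L^p(\nu_j)},\|\theta_j\|_\infty\}\le C\beta^{-\gamma j}.$$
Moreover, $f=S\theta$ for a fixed bounded linear map $S:\bigoplus_jL^2(\nu_j)\to L^2(P)$.

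Appendix A verifies the following examples. In each of them $P$ is uniform.

- *Two-layer ReLU networks* $x\mapsto\int\mathrm{ReLU}(\langle w,x\rangle)\,d\mu(w)$ on $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, where $\mu$ is a signed measure on $\mathbb S^d$ of total variation at most $1$. The type is $(3/(2d),1)$.
- *The periodic Barron class* on $[0,1]^d$, whose Fourier coefficients satisfy $\sum_k(1+\|k\|_2)|c_k|\le1$. The type is $(1/d,1)$.
- *The unit ball of the periodic Besov space* $B^s_{p,q}([0,1]^d)$, with $s>d/p$ and $0<q\le\infty$. The type is $(s/d+1/2-1/p,\ p)$.
- *The bounded-variation class* $\|f\|_\infty+\mathrm{TV}(f)\le1$ on $[0,1]$. The type is $(1/2,1)$.

### 4.1 Regression in Fixed Dimension

**Theorem 4.1.** *If $\mathcal F$ has type $(\gamma,p)$, then there is $N_0$ such that for all $N\ge N_0$ and all $D\ge1$,*
$$\mathcal R_D(\mathcal F,N)\asymp N^{-\frac{2\gamma}{2\gamma+1}}D^{-\frac{2-p}{2\gamma+1}}+N^{-1+\frac{p}{2\gamma p+2}}.$$

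At $D=1$ the first term is the linear rate. The second term is the unrestricted minimax rate, whose lower bound follows from Assouad's lemma and (A1). The terms balance at
$$D_*=N^{1/(2\gamma p+2)},$$
so the minimax rate is attained if and only if $D\gtrsim D_*$. For ReLU networks this gives the formulas in the abstract.

A linear attention layer is a cubic map of its tokens. Suppose that the labels are embedded affinely, the inputs are embedded arbitrarily, and the output is read off linearly. Then $L$ layers have degree at most $3^L$, which gives the following.

**Corollary 4.2.** *On a class of type $(\gamma,p)$, a linear attention model that attains the minimax rate in context has at least $\log_3D_*-O(1)$ layers.*

### 4.2 Regression in High Dimension

The constants in Theorem 4.1 depend on $d$. The next bound shows that the obstruction is also present when $d$ is large.

**Theorem 4.3.** *Let $P=\mathcal N(0,I_d)$. Let $\mathcal F$ consist of the networks $\sum_i\theta_i\mathrm{ReLU}(\langle w_i,x\rangle)$ with unit vectors $w_i$ and $\|\theta\|_1\le1$. There is an absolute constant $c>0$ such that, for $4\le N\le e^{d/16}$ and $D\ge1$,*
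$$\mathcal R_D(\mathcal F,N)\ge\frac{c}{D\log^{3/2}N}.$$

When $\epsilon D$ is small, risk $\epsilon$ therefore requires $\exp(\Omega(\min\{d,(\epsilon D)^{-2/3}\}))$ samples.

### 4.3 Denoising over $\ell_p$ Balls

In the Gaussian sequence model we obtain the risk in every regime, including all logarithmic factors. Let $y=\theta+\xi$ with $\xi\sim\mathcal N(0,I_n)$ and $\|\theta\|_p\le r$. Let $\mathcal R_D(n,r)$ be the minimax value of $\mathbb E\|\hat\theta-\theta\|_2^2$ over polynomial maps of degree at most $D$.

**Theorem 4.4.** *Suppose $\Lambda=n/r^p\ge1$. For integers $k\ge1$, put*
$$u_k=\sqrt k\,\Lambda^{1/(2k-p)},\qquad \tau_D=\min_{k\ge1}\Big\{\frac{(k-1)r}{D}+u_k\Big\}.$$
*Then, with constants depending only on $p$,*
$$\mathcal R_D(n,r)\asymp r^p\min\{r,\tau_D\}^{2-p}.$$

For $\Lambda<1$, monotonicity in $r$ and the estimator $\hat\theta=y$ give $\mathcal R_D(n,r)\asymp n$.

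The number $\tau_D$ is the lowest useful threshold available at degree $D$. A polynomial that vanishes to order $k$ at zero needs a threshold of $u_k$ to suppress the noise. It needs a threshold of $(k-1)r/D$ to remain accurate on $[-r,r]$.

At $D=1$ we recover the linear risk $\min\{r^2,n\}$. As $D\to\infty$ we recover the classical threshold of order $\sqrt{\log(e\Lambda)}$. When $\Lambda$ and $r^2/\log\Lambda$ are large, the minimax rate is first attained at degree of order $r\sqrt{\log\Lambda}$.

## 5 Techniques

An estimator for an $\ell_p$ ball must nearly ignore a typical coordinate, which contains only noise. It must also track that coordinate across the whole range $[-r,r]$. For a polynomial, the second requirement restricts how the first can be met.

Our main lemma makes this quantitative. A degree-$D$ polynomial that is controlled on $[-\rho,\rho]$ behaves on an interval of length $\tau$ like a polynomial of degree $\lceil D\tau/\rho\rceil$. At $\tau=\rho/D$ it is effectively linear. Hence about $D^p$ coefficients of size $r/D$ can be hidden from any estimator of small variance, for a total error of $r^2D^{p-2}$.

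To enforce this control, we use a prior whose nonzero values are typically of size $\tau$, with a thin tail reaching out to $\rho$. The tail uses little of the $\ell_p$ budget. Its shape turns the squared bias into the $L^2$ norm of a band-limited function.

For the upper bounds we build a polynomial threshold from the Fejér kernel and majority amplification. We bound its error on the entire real line, since rare noise values could otherwise dominate the risk.

## 6 Part 1: Lower Bounds for Polynomial Estimators

### 6.1 Warmup: Comparison with Linear Estimators

A short argument extends linear lower bounds to degree $D$, with a loss of order $D^2$.

**Theorem 6.1.** *If $tf\in\mathcal F$ for all $f\in\mathcal F$ and $|t|\le1$, then $\mathcal R_1(\mathcal F,N)\le(D^2+1)\mathcal R_D(\mathcal F,N)$.*

*Proof.* Let $\hat f(y)$ have degree $D$ and maximum risk $R<\infty$. Conditionally on the inputs and the internal randomness, define the linear estimator $Ay=\sum_iy_i\,\mathbb E_\xi[\xi_i\hat f(\xi)]$. Bessel's inequality at the target $0$ gives $\mathbb E\|A\xi\|^2\le R$.

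Fix $f\in\mathcal F$ and let $v=(f(x_i))_i$. Consider $G(t)=\mathbb E_\xi\hat f(tv+\xi)-tf$. This is a polynomial of degree at most $D$, with values in the Hilbert space of random functions normed by $(\mathbb E\|\cdot\|^2)^{1/2}$. By Jensen's inequality, its norm is at most $\sqrt R$ on $[-1,1]$.

Bernstein's inequality, applied to each linear functional of $G$, bounds the norm of $G'(0)$ by $D\sqrt R$. Gaussian integration by parts gives $G'(0)=Av-f$. So $A$ has risk at most $D^2R+R$ at $f$. ∎

### 6.2 Main Technique: Effective Degree at a Small Scale

The warmup examines the estimator only along lines through the origin. For sharp bounds we examine many coordinates at once, each at a small scale.

Let $U$ have the Jackson density $\frac3{2\pi}(\sin u/u)^4$, for which $\mathbb EU^2=3/4$. Given $0<\tau\le\rho$, put
$$T=\rho\sin(\tau U/\rho).$$
Then $|T|\le\rho$. Also $|T|\le\tau|U|$, so $\mathbb E|T|^p\le\tau^p$. Write $\exp_k(x)=\sum_{j=0}^kx^j/j!$.

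**Lemma 6.2 (Bias and variance at scale $\tau$).** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge1$, $k=\lceil D\tau/\rho\rceil$ and $a\ge0$. Let $\xi\sim\mathcal N(0,1)$ be independent of $T$. Every real polynomial $q$ of degree at most $D$ satisfies*
$$\exp_k(a^2\tau^2)\,\mathbb E\,q(\xi)^2+\mathbb E\big(q(aT+\xi)-T\big)^2\ge c_0\tau^2 .$$

We prove the lemma at the end of this part, after deriving its consequences.

**Proposition 6.3.** *Let $y=X\theta+\xi$, where $\xi$ is a standard Gaussian vector and $X$ is an independent random matrix. Suppose each of its $n$ columns satisfies $\Pr(\|X_i\|_2\le a)\ge1/2$. Let $\hat\theta$ have degree $D$ in $y$, with coefficients depending on $X$ and independent randomness. Let $R$ be its maximum risk over $\|\theta\|_p\le r$, and put $\rho=2^{-1/p}r$.*

*For every $0<\tau\le\rho$, with $k=\lceil D\tau/\rho\rceil$,*
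$$R\ge\frac{c_0}{16}\min\Big\{\frac{n\tau^2}{\exp_k(a^2\tau^2)},\ r^p\tau^{2-p}\Big\}.\tag{1}$$
*In particular, if $a\rho\ge1$, then with a constant depending only on $p$,*
$$R\gtrsim\min\Big\{\frac n{a^2},\ r^p\Big(\frac1a+\frac rD\Big)^{2-p}\Big\}.\tag{2}$$

*Proof.* Let $\varepsilon=\min\{1/2,\ r^p/(4n\tau^p)\}$. Draw the $\theta_i$ independently, each a copy of $T$ with probability $\varepsilon$ and zero otherwise. Define
$$G_i=\Big\{\|X_i\|_2\le a,\ \ \sum_{l\ne i}|\theta_l|^p\le r^p/2\Big\}.$$
Markov's inequality and independence give $\Pr(G_i)\ge1/4$. On $G_i$ we have $\|\theta\|_p\le r$ for every possible value of $\theta_i$. Hence
$$R\ge\sum_i\mathbb E\big[\mathbf 1_{G_i}(\hat\theta_i-\theta_i)^2\big].$$

Fix $i$ and write $X_i=\|X_i\|_2v$ for a unit vector $v$. Condition on $X$, the internal randomness, the other coordinates of $\theta$, and the component of $\xi$ orthogonal to $v$. This determines whether $G_i$ occurs.

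Under this conditioning, $\hat\theta_i=q(\|X_i\|_2\theta_i+\xi')$, where $q$ has degree at most $D$ and $\xi'$ is a standard Gaussian independent of $\theta_i$. On $G_i$, Lemma 6.2 bounds the conditional risk:
$$(1-\varepsilon)\,\mathbb Eq(\xi')^2+\varepsilon\,\mathbb E\big(q(\|X_i\|_2T+\xi')-T\big)^2\ge c_0\tau^2\min\Big\{\frac1{2\exp_k(a^2\tau^2)},\varepsilon\Big\}.$$
Summing over $i$ proves (1).

For (2), take $\tau=\max\{1/a,\rho/D\}$. If $\tau=1/a$, then $\exp_k(a^2\tau^2)\le e$. Otherwise $k=1$ and $\exp_k(a^2\tau^2)\le2a^2\tau^2$. In both cases, the first term in (1) is at least $n/(ea^2)$. ∎

### 6.3 Lower Bounds for Function Classes and $\ell_p$ Balls

The rate in Theorem 4.1 is of order $n_*/N$, where
$$n_*=\max\big\{(ND^{p-2})^{1/(2\gamma+1)},\ N^{p/(2\gamma p+2)}\big\}.$$
Both $n_*^{-2\gamma}D^{p-2}$ and $n_*^{-\gamma p}N^{p/2-1}$ are at most $n_*/N$, and one of them equals it. Therefore
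$$n_*^{-\gamma p}\big(N^{-1/2}+n_*^{-\gamma}/D\big)^{2-p}\asymp n_*/N.\tag{3}$$

*Proof of the lower bound in Theorem 4.1.* Apply (A1) with $n=\lceil n_*\rceil$ and $r=n^{-\gamma}/C$. Given $\hat f$, let $\hat\theta$ be the coordinates of its orthogonal projection onto the span of the $\varphi_i$. This linear operation does not increase the degree, and
$$\Big\|\hat f-\sum_i\theta_i\varphi_i\Big\|\ge\|\hat\theta-\theta\|_2/C.$$

The labels are $y=X\theta+\xi$, where $X_{ti}=\varphi_i(x_t)$. Since $\mathbb E\|X_i\|_2^2\le N$, Proposition 6.3 applies with $a=\sqrt{2N}$. The bound $n_*\le N^{1/(2\gamma+1)}$ gives $a\rho\gtrsim N^{1/(4\gamma+2)}$. So $a\rho\ge1$ for all large $N$, uniformly in $D$. Now (2) and (3) give risk $\gtrsim n_*/N$. ∎

*Proof of Theorem 4.3.* There are $N$ unit vectors with $|\langle w_i,w_l\rangle|\le1/2$ for $i\ne l$. Indeed, by Hoeffding's inequality, random normalized sign vectors fail with probability at most $N(N-1)e^{-d/8}<1$.

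Let $\varphi_i=\mathrm{ReLU}(\langle w_i,\cdot\rangle)$. Their Gram matrix has entries $\sum_\ell b_\ell^2\langle w_i,w_l\rangle^\ell$, where $b_\ell$ are the normalized Hermite coefficients of the ReLU. For even $\ell\ge2$,
$$b_\ell^2=\frac{((\ell-3)!!)^2}{2\pi\,\ell!}\asymp\ell^{-5/2}.$$
Each matrix $(\langle w_i,w_l\rangle^\ell)_{i,l}$ is positive semidefinite. For $\ell\ge\log_2(2N)$, diagonal dominance shows that it is at least $I/2$. So the Gram matrix has least eigenvalue $\gtrsim\log^{-3/2}N$.

Project as in the previous proof, and apply (2) with $n=N$, $p=r=1$ and $a=\sqrt N$. The risk for estimating $\theta$ is $\gtrsim1/D$. Multiplying by the least eigenvalue proves the theorem, and all constants are absolute. ∎

*Proof of the lower bound in Theorem 4.4.* Apply (1) with $X=I$, $a=1$ and
$$\tau=\tfrac15\,2^{-1/p}\min\{r,\tau_D\}.$$
It suffices to prove that $\exp_k(\tau^2)\lesssim\Lambda\tau^p$. We have $\Lambda\tau^p\gtrsim1$, because $\Lambda r^p=n$ and $\Lambda,\tau_D\ge1$. This handles $\tau\le1$.

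Suppose $\tau>1$, and let $l=\min\{k,\lceil\tau^2\rceil\}$, so that $l\le2\tau^2$. Then
$$\exp_k(\tau^2)\le(2e\tau^2/l)^l .$$
If $l=k$, this follows from $\exp_k(x)\le(ex/k)^k$ for $x\ge k$, applied with $x=2\tau^2$. Otherwise it follows from $\exp_k(\tau^2)\le e^{\tau^2}\le e^l$.

Next, $(l-1)r/D\le\tau r/\rho\le\tau_D/5$. The definition of $\tau_D$ then gives $u_l\ge\frac45\tau_D\ge\sqrt{2e}\,\tau$. Since $(u_l^2/l)^{l-p/2}=\Lambda$,
$$(2e\tau^2/l)^l\le\Lambda\,(2e\tau^2/l)^{p/2}\le2e\Lambda\tau^p.\qquad∎$$

It remains to prove Lemma 6.2. For a polynomial $g$, write $g_{\le k}$ and $g_{>k}$ for the sums of its monomials of degree at most $k$ and greater than $k$. Put $\|g\|_T^2=\mathbb Eg(T)^2$.

**Lemma 6.4 (Effective degree).** *Let $g$ be a real polynomial of degree at most $D$, and let $k\ge D\tau/\rho$ be an integer. Then $|g_{>k}(t)|\le4\|g\|_T$ for $|t|\le\tau/6$.*

*Proof.* Consider the entire function
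$$F(u)=g\big(\rho\sin(\tau u/\rho)\big)\Big(\frac{\sin u}u\Big)^2 .$$
The first factor is a finite sum of exponentials with frequencies in $[-D\tau/\rho,D\tau/\rho]$. The second is the Fourier transform of a triangle function on $[-2,2]$. Thus, with $W=D\tau/\rho+2$,
$$F(u)=\int_{-W}^{W}\widetilde F(\omega)e^{i\omega u}\,d\omega .$$
Plancherel's theorem gives $2\pi\|\widetilde F\|_2^2=\int_{\mathbb R}F^2=\frac{2\pi}3\|g\|_T^2$. By Cauchy–Schwarz, for every complex $u$,
$$|F(u)|\le\sqrt{2W/3}\;e^{W|u|}\,\|g\|_T.$$

For complex $z$ with $|z|\le\tau/2$, put $u=(\rho/\tau)\arcsin(z/\rho)$. The Taylor coefficients of $\arcsin$ are nonnegative, so $|\arcsin\zeta|\le(\pi/3)|\zeta|$ for $|\zeta|\le1/2$. Hence $|u|\le\pi/6$, and the Taylor series of sine gives $|\sin u/u|\ge0.95$. Therefore
$$|g(z)|\le\sqrt W\,e^{\pi W/6}\|g\|_T\le e^{W}\|g\|_T\le e^{k+2}\|g\|_T .$$

By Cauchy's estimate, the coefficient of $t^j$ in $g$ has modulus at most $e^{k+2}(2/\tau)^j\|g\|_T$. For $|t|\le\tau/6$, it follows that
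$$|g_{>k}(t)|\le e^{k+2}\|g\|_T\sum_{j>k}3^{-j}\le4\|g\|_T.\qquad∎$$

*Proof of Lemma 6.2.* Expand $q=\sum_jq_j\mathit{He}_j/\sqrt{j!}$ in Hermite polynomials, so that $\mathbb Eq(\xi)^2=\sum_jq_j^2$. Since $\mathbb E\,\mathit{He}_j(x+\xi)=x^j$, the mean response is
$$M(t)=\mathbb E\,q(at+\xi)=\sum_jq_j\frac{(at)^j}{\sqrt{j!}}.$$
For $|t|\le\tau$, Cauchy–Schwarz gives $M_{\le k}(t)^2\le\exp_k(a^2\tau^2)\,\mathbb Eq(\xi)^2$.

Let $g(t)=M(t)-t$ be the bias. Because $k\ge1$, we have $t=M_{\le k}(t)+g_{>k}(t)-g(t)$. By Lemma 6.4, for $|t|\le\tau/6$,
$$t^2\le3\exp_k(a^2\tau^2)\,\mathbb Eq(\xi)^2+48\|g\|_T^2+3g(t)^2 .$$

The event $1/7\le|U|\le1/6$ has a fixed positive probability, and on it $\tau/11\le|T|\le\tau/6$. Substituting $t=T$ and integrating over this event gives
$$\tau^2\lesssim\exp_k(a^2\tau^2)\,\mathbb Eq(\xi)^2+\|g\|_T^2$$
with an absolute constant. Finally, Jensen's inequality gives $\|g\|_T^2\le\mathbb E(q(aT+\xi)-T)^2$. ∎

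## 7 Part 2: Matching Polynomial Estimators

Both upper bounds use the following polynomial. Here $h$ is the threshold, $r$ is the range of the signal, and $m$ controls how strongly noise is suppressed.

**Lemma 7.1 (Polynomial threshold).** *Let $r,h>0$ and let $m\ge1$ be an integer. There is a polynomial $\eta$ of degree at most $16mr/h$, identically zero if $h\ge2r$, such that for all $|\theta|\le r$ and $z\in\mathbb R$,*
$$|\eta(\theta+z)-\theta|\le3|\theta|+2|z|\,(4|z|/h)^{2m}e^{8m|z|/h},\tag{4}$$
$$|\eta(\theta+z)-\theta|\le|z|+2h+2h\,e^{8m|z|/h}\,\mathbf 1\{|z|>h/2\}.\tag{5}$$

We first use the lemma, and then construct $\eta$.

*Proof of the upper bound in Theorem 4.1.* We begin with linear estimates of the coefficients in (A2). For $\psi=\psi_{j,\omega}$ and $\theta=\theta_j(\omega)$, put
$$\bar\psi=\psi\,\mathbf 1\{|\psi|\le\sqrt N\},\qquad\tilde\theta=\frac1N\sum_ty_t\bar\psi(x_t),\qquad z=\tilde\theta-\theta .$$
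The truncation involves only the inputs, so $\tilde\theta$ is linear in the labels. It causes bias $|\mathbb Ez|\le\|f\|_\infty/\sqrt N$.

Let $V=y_1\bar\psi(x_1)$. For integers $l\ge2$ we have $|\bar\psi|^l\le N^{l/2-1}\psi^2$. As $f$ is bounded and the noise is Gaussian,
$$\mathbb E|V-\mathbb EV|^l\le N^{l/2-1}C_1^l\,l!$$
for a constant $C_1$. Expanding the exponential gives
$$\mathbb E\exp\Big(\pm\frac{V-\mathbb EV}{2C_1\sqrt N}\Big)\le1+\frac1N.$$
Put $\sigma=2C_1/\sqrt N$. Independence and the bias bound now yield
$$\mathbb E\,e^{|z|/\sigma}\lesssim1.\tag{6}$$

At levels with $\beta^j\le n_*$, keep $\hat\theta_j=\tilde\theta_j$. By (6), their total expected squared error is $\lesssim n_*/N$.

At each remaining level, put $v_j=\beta^j/n_*>1$. Let $\hat\theta_j(\omega)=\eta_j(\tilde\theta_j(\omega))$, where $\eta_j$ comes from Lemma 7.1 with
$$r_j=C\beta^{-\gamma j},\qquad m=\Big\lceil\frac2{\gamma p}\Big\rceil,\qquad h_j=K\,v_j^{\gamma p/4}\Big(\sigma+\frac{n_*^{-\gamma}}D\Big),$$
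and $K=32m\max\{C,1\}$. The degree of $\eta_j$ is at most $16mCD/K\le D$. Only finitely many $\eta_j$ are nonzero. So $\hat f=S\hat\theta$ has degree $D$.

Since $16m/h_j\le1/(2\sigma)$, we can square (4) and (5) and take expectations using (6). Inequality (4) bounds the risk of one coefficient by a constant times
$$\theta^2+\sigma^2(\sigma/h_j)^{4m}\le\theta^2+\sigma^2v_j^{-2}.$$
Inequality (5) bounds it by a constant times $h_j^2$. Using $\min\{\theta^2,h_j^2\}\le|\theta|^ph_j^{2-p}$ and integrating over $\Omega_j$, we obtain
$$\mathbb E\|\hat\theta_j-\theta_j\|_{L^2(\nu_j)}^2\lesssim r_j^ph_j^{2-p}+\beta^j\sigma^2v_j^{-2}\lesssim\frac{n_*}N\big(v_j^{-\gamma p/2}+v_j^{-1}\big).$$
The last step uses (3). The $v_j$ grow geometrically, so these errors sum to $O(n_*/N)$. Boundedness of $S$ completes the proof. ∎

*Proof of the upper bound in Theorem 4.4.* The zero estimator has risk at most $r^2$, so it suffices to attain $r^p\tau_D^{2-p}$. Let $k$ attain the minimum defining $\tau_D$. If $k=1$, the estimator $y$ has risk $n=r^pu_1^{2-p}$.

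If $k\ge2$, apply Lemma 7.1 to each coordinate with $m=k-1$ and $h=32\tau_D$. The degree is at most $D$, and $h^2\ge1024m$.

Let $z\sim\mathcal N(0,1)$. When $|z|>h/2$ we have $16m|z|/h\le z^2/4$. So (5) bounds the risk of each coordinate by $O(h^2)$.

For (4), use the elementary inequalities
$$16m|z|/h\le z^2/8+m,\qquad|z|^{4m}\le(16m/e)^{2m}e^{z^2/8}.$$
They show that the second moment of the last term in (4) is at most an absolute constant times
$$(256m/h^2)^{2m}\le(k/u_k^2)^{2m}\le\Lambda^{-(2k-2)/(2k-p)}.$$

Taking the better bound for each coordinate and summing, the risk is at most a constant times
$$r^ph^{2-p}+n\Lambda^{-(2k-2)/(2k-p)}=r^p\big(h^{2-p}+\Lambda^{(2-p)/(2k-p)}\big)\lesssim r^p\tau_D^{2-p}.\qquad∎$$

*Proof of Lemma 7.1.* Let $J=\lceil2r/h\rceil$ and $B=Jh$, so that $B\ge\max\{2r,h\}$. For $y=B\sin\phi$, define the Fejér polynomial
$$\Phi(y)=\Big(\frac{\sin J\phi}{J\sin\phi}\Big)^2=\frac1{J^2}\sum_{i,l=1}^J\cos\big(2(i-l)\phi\big).$$
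The second expression shows that $\Phi$ has degree $2(J-1)$ in $y$. On $[-B,B]$ we have $0\le\Phi(y)\le\min\{1,h^2/y^2\}$. Using $|\sin j\phi|\le|j\sin\phi|$, we also have
$$1-\Phi(y)=\frac2{J^2}\sum_{i,l}\sin^2\big((i-l)\phi\big)\le\frac{J^2-1}3\sin^2\phi\le\frac{y^2}{h^2}.$$

Next take the standard majority amplifier (see Buhrman et al., 2007),
$$A(u)=\sum_{j=m}^{2m}\binom{2m}ju^j(1-u)^{2m-j}.$$
For $u\in[0,1]$, this is the probability of at least $m$ successes in $2m$ trials. A union bound gives $A(u)\le(4u)^m$. Markov's inequality for the number of failures gives $1-A(u)\le2(1-u)$.

Define $\eta(y)=y\,A(1-\Phi(y))$. Its degree is at most $4mJ$. If $J=1$, then $\eta=0$. Otherwise $J\le4r/h$, which gives the claimed degree. On $[-B,B]$,
$$|\eta(y)|\le|y|\min\{1,(2|y|/h)^{2m}\},\qquad|\eta(y)-y|\le\min\{|y|,2h^2/|y|\}\le2h.\tag{7}$$

Suppose a polynomial of degree at most $4mJ$ is bounded by $M$ on $[-B,B]$. Outside that interval, Chebyshev's growth bound limits it to $M(2|y|/B)^{4mJ}\le Me^{4m|y|/h}$. Apply this to $\eta(y)-y$ and to $\eta(y)/y^{2m+1}$, which is a polynomial by (7). For all real $y$,
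$$|\eta(y)|\le|y|(2|y|/h)^{2m}e^{4m|y|/h},\qquad|\eta(y)-y|\le2he^{4m|y|/h}.\tag{8}$$

Now let $y=\theta+z$. If $|z|\le|\theta|$, then $|y|\le2|\theta|\le B$, and (7) gives error at most $3|\theta|$. Otherwise $|y|\le2|z|$, and the first bound in (8) applies. This proves (4).

If $|y|\le B$, then (7) gives error at most $|z|+2h$. Otherwise $|z|>B/2\ge\max\{r,h/2\}$, so $|y|\le2|z|$, and the second bound in (8) applies. This proves (5). ∎

## 8 Conclusions

We have found the minimax rate at every degree between linear and unrestricted estimation, for the standard classes that separate neural networks from kernels. Each constant-factor increase in degree buys only a constant factor in risk. The known separations therefore extend to every model of bounded degree in the labels, and closing them takes degree polynomial in the sample size.

Our estimators know the input distribution and the parameters of the class, and the constants in Theorem 4.1 depend on the dimension. The main remaining question is whether Theorem 4.3 is tight. Can degree $\widetilde O(1/\epsilon)$ learn bounded two-layer networks on Gaussian inputs to risk $\epsilon$ from $\mathrm{poly}(d,1/\epsilon)$ samples?

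## Appendix A: Types of the Function Classes

### A.1 Classes Described by an Orthonormal Basis

In these three cases we split an orthonormal basis into levels $\Omega_j$ of size $\asymp2^{jd}$. We take $\beta=2^d$, use counting measure, and let $S$ be the basis expansion. For (A1), choose $n$ functions from the first level that has at least $n$ members. Both conditions then follow from the norm estimates below.

*Barron class.* Use the real Fourier basis, with level $j$ containing the frequencies $2^j\le1+\|k\|_\infty<2^{j+1}$. The defining norm dominates $\|f\|_\infty$ and is equivalent to $\sum_j2^j\|\theta_j\|_1$. This gives $\gamma=1/d$ and $p=1$.

*Besov balls.* Use a sufficiently regular, periodized, compactly supported wavelet basis. The Besov quasi-norm is equivalent to the $\ell_q$ quasi-norm of $(2^{j(s+d/2-d/p)}\|\theta_j\|_p)_j$, which gives the stated type. Level $j$ contributes $O(2^{jd/2}\|\theta_j\|_\infty)=O(2^{-j(s-d/p)})$ to the supremum norm. Hence the class is uniformly bounded.

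*Bounded variation.* Use the Haar basis, with the constant function in level $0$. A Haar coefficient at level $j$ is at most $2^{-j/2}$ times the variation of $f$ on its support. So $\|\theta_j\|_1\lesssim2^{-j/2}$. Conversely, a combination of level-$j$ functions has $\|f\|_\infty+\mathrm{TV}(f)\lesssim2^{j/2}\|\theta\|_1$. This gives $\gamma=1/2$ and $p=1$.

### A.2 Two-Layer ReLU Networks

We use a continuous form of the needlet approach to inverse problems (Kerkyacharian et al., 2007). Write $H\mu(x)=\int\mathrm{ReLU}(\langle w,x\rangle)\,d\mu(w)$, and identify a function $g$ with the measure $g\,dP$. Every member of the class is bounded by $1$.

Let $Z_\ell$ be the reproducing kernel of the spherical harmonics of degree $\ell$, so that $Z_\ell(x,x)\asymp(1+\ell)^{d-1}$. We need two published facts.

1. (Bach, 2017, Appendix D.) The operator $H$ multiplies harmonics of degree $\ell$ by a scalar $\lambda_\ell$. This scalar is zero for odd $\ell\ge3$. For all other $\ell$, $|\lambda_\ell|\asymp(1+\ell)^{-(d+3)/2}$.
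2. (Narcowich et al., 2006.) If $\chi$ is smooth and supported in $[1/2,2]$, then for $M\ge1$,
$$\Big|\sum_\ell\chi(\ell/M)Z_\ell(w,x)\Big|\le C_{\chi,d}\,M^d\big(1+M\operatorname{dist}(w,x)\big)^{-d-1}.$$

Fix such a $\chi\ge0$ with $\sum_{j\in\mathbb Z}\chi(t/2^j)^2=1$ for $t>0$. In particular, $\chi(1)=1$. For $j\ge1$, put
$$K_j(w,x)=\sum_{\ell\text{ even}}\chi(\ell/2^j)Z_\ell(w,x).$$
This is the average of the full sums at $(w,x)$ and $(-w,x)$. So it satisfies Fact 2 with $M=2^j$ and with the distance $\delta(w,x)=\min_\pm\operatorname{dist}(\pm w,x)$. The kernel $\langle K_j(w,\cdot),K_j(x,\cdot)\rangle$ satisfies the same bound, since it is obtained by replacing $\chi$ with $\chi^2$.

From this bound and the values $Z_\ell(x,x)$, uniformly in $w$,
$$\|K_j(w,\cdot)\|_\infty\lesssim2^{jd},\qquad\|K_j(w,\cdot)\|_{L^1(P)}\lesssim1,\qquad\|K_j(w,\cdot)\|^2\asymp2^{jd}.\tag{9}$$
On the even harmonics with degrees in $[2^{j-1},2^{j+1}]$, Fact 1 gives
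$$\|Hg\|\asymp2^{-j(d+3)/2}\|g\|.\tag{10}$$

*Condition (A1).* For a large constant $Q$, choose points $w_1,\dots,w_n$ that are $Q2^{-j}$-separated in $\delta$. By a volume argument, this is possible for some $j\ge1$ with $2^{jd}\lesssim Q^dn$.

For $t\ge1$, at most $O(t^d)$ of these points lie within distance $tQ2^{-j}$ of a given one. Summing Fact 2 over dyadic shells shows that the Gram matrix of the functions $K_j(w_i,\cdot)$ has absolute off-diagonal row sums $O(2^{jd}Q^{-d-1})$. For $Q$ large enough, (9) then shows that its least eigenvalue is $\gtrsim2^{jd}$.

Set $\varphi_i=c\,2^{3j/2}HK_j(w_i,\cdot)$ for a small constant $c$. By (9) and (10), $\|\varphi_i\|\le1$ and $\|\sum_i\theta_i\varphi_i\|\gtrsim\|\theta\|_2$. By (9), this combination is represented by a measure of total variation
$$O(2^{3j/2}\|\theta\|_1)=O(n^{3/(2d)}\|\theta\|_1).$$
This proves (A1).

*Condition (A2).* Let level $0$ be an orthonormal basis of the harmonics of degree at most $1$, with counting measure and the usual synthesis map $S_0$. For $j\ge1$, take $\Omega_j=\mathbb S^d$ and $\nu_j=2^{jd}P$, and put
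$$\psi_{j,w}=\kappa_jH^{-1}K_j(w,\cdot),\qquad\kappa_j=c\,2^{-j(2d+3)/2}.$$
The inverse is taken on the even harmonics. For small $c$, (9) and (10) give $\|\psi_{j,w}\|\le1$.

If $f=H\mu$, then $\theta_j(w)=\kappa_j\int K_j(w,v)\,d\mu(v)$. By (9), both $\|\theta_j\|_\infty$ and $\|\theta_j\|_{L^1(\nu_j)}$ are $O(\kappa_j2^{jd})=O(2^{-3j/2})$. This is the required decay with $\beta=2^d$ and $\gamma=3/(2d)$.

Finally, define
$$S_j\theta=\kappa_j^{-1}H\int K_j(w,\cdot)\,\theta(w)\,dP(w).$$
Integration against $K_j$ is a contraction on $L^2(P)$. So (10) gives
$$\|S_j\theta\|\lesssim2^{jd/2}\|\theta\|_{L^2(P)}=\|\theta\|_{L^2(\nu_j)}.$$
Each harmonic degree occurs in at most two levels. Hence $S\theta=\sum_jS_j\theta_j$ is bounded.

For the coefficients of $f$, the term $S_j\theta_j$ multiplies each even harmonic component of $f$ by $\chi(\ell/2^j)^2$. These multipliers sum to $1$ for even $\ell\ge2$. Level $0$ supplies degrees $0$ and $1$, and $f$ has no other components. Therefore $S\theta=f$. ∎
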